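# Recovering the topography of a raceway pond from one vertical profile of photoinhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microalgae carried along a raceway pond are photoinhibited to a degree that depends on the water depths they have crossed. We ask whether this memory is complete in the model of Bernard, Lu, Sainte-Marie and Salomon, which couples the reduced Han equation with a steady laminar Saint-Venant flow. We prove that the vertical profile of photoinhibition at a single cross-section determines any positive, piecewise Lipschitz water depth over the whole pond, hence the topography up to a vertical shift. This holds in the periodic regime, for a uniform inlet state, and with a paddle wheel that reverses the layers. In the periodic regime, for uniformly Lipschitz depths that vary by less than a factor of three, we prove a logarithmic stability estimate and show that it is optimal up to its exponent. For periodic ponds described by $N$ Fourier modes, almost every set of $2N+1$ sensors identifies the topography, and no set of $N-1$ sensors does.

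**Keywords:** inverse problem, microalgae, Han model, Saint-Venant system, raceway pond, logarithmic stability

## 1 Introduction

In a raceway pond, microalgae travel around a shallow loop, and the light they receive depends on their distance to the surface. Strong light damages their photosystems, and the repair takes minutes [8, 10]. The state of a cell therefore reflects the part of the pond that it has just crossed.

Bernard, Lu, Sainte-Marie and Salomon [2] described this effect by coupling the Han model with the Saint-Venant system, and used the coupled model to optimize the bottom. They showed that a flat bottom satisfies the first-order optimality conditions in the periodic regime at fixed volume. In their other fixed-volume settings, they computed gains below one percent, and the same holds in [3]. The mean growth rate thus says little about the bottom.

We ask how much the algae themselves retain of it. Suppose that the fraction of inhibited photosystems is measured along one vertical line. Can two different topographies give the same measurement?

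The closest idea that we know comes from oceanography, where Falkowski [6] used the light adaptation of phytoplankton to estimate rates of vertical displacement. The unknown there is a rate, whereas ours is a function. Uniqueness and stability results for an unknown bottom exist for water waves [7, 11, 13] and shallow flows [12]. They use observations of the free surface over a horizontal region, while our observation is confined to one cross-section. We know of no earlier result on the present problem.

When it is linearized at a flat bottom, the periodic problem reduces to inverting a Laplace transform. This structure is lost for other bottoms. The unknown enters the exponent, which no longer factors into a function of time and a function of the layer. Even for linear Laplace transforms with parameter-dependent weights, uniqueness statements can fail when the weights are merely smooth [18].

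Our approach uses the fact, established in [2], that each cell keeps its relative depth. We continue the state analytically in this variable. The maximum principle then shows that a certain contour integral is small, and we identify this integral with a Volterra operator applied to the difference of the two depths. This gives uniqueness for positive, piecewise Lipschitz depths under the three inlet conditions of Section 2.2, with no smallness or analyticity assumption on the depth (Theorem 3.1). In the periodic regime, it also gives logarithmic stability for uniformly Lipschitz depths varying by less than a factor of three (Theorem 3.2). No Hölder estimate holds in this class (Theorem 4.1).

Three ideas are borrowed. Multiplying the difference of the data by a growing solution before applying the maximum principle comes from Bennewitz's proof [1] of Simon's local Borg–Marchenko theorem [15]. Absorbing the nonlinear remainder by interpolation is in the spirit of [17]. The instability argument follows the principle of [14], with the Borsuk–Ulam theorem used as in [5].

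Section 2 presents the model and its analytic continuation. Section 3 treats uniqueness and stability. Section 4 is concerned with truncated Fourier series and finitely many sensors. A kernel estimate is proved in the Appendix.

## 2 The coupled model

### 2.1 Flow and trajectories

We recall the setting of [2]. The water depth $h$, the velocity $u$ and the topography $z_b$ of a steady flow on $[0,L]$ satisfy

$$hu=Q_0,\qquad z_b=\frac{M_0}{g}-\frac{Q_0^2}{2gh^2}-h,\tag{1}$$

where $Q_0>0$ is the discharge, $g$ is gravity and $M_0$ is a constant. Thus $h$ determines $z_b$ up to a vertical shift, and we take $h$ as the unknown. We call $h$ *admissible* if $\inf h>0$ and $[0,L]$ splits into finitely many intervals on each of which $h$ is Lipschitz.

Let $\eta=h+z_b$ be the free surface. The relative depth $s=(\eta-z)/h\in[0,1]$ is constant along each trajectory. The layer $s$ receives the light $I=I_se^{-\varepsilon sh(x)}$, where $I_s$ is the surface intensity and $\varepsilon$ is the extinction coefficient.

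### 2.2 Photoinhibition

The inhibited fraction $C(x,s)$ solves the reduced Han equation

$$\partial_xC=\frac{h}{Q_0}\big(\beta(I)-\alpha(I)C\big),\qquad \beta(I)=k_d\tau\frac{(\sigma I)^2}{1+\tau\sigma I},\qquad \alpha=\beta+k_r,\tag{2}$$

where all parameters are positive. Our measurement is the *profile*

$$\mathcal P(s):=C(L,s).$$

Three inlet conditions appear in [2]:

- **(a)** the periodic regime, $C(0,s)=C(L,s)$;
- **(b)** a uniform inlet state, $C(0,s)=C_0\in[0,1]$;
- **(c)** a paddle wheel that reverses the layers, $C(0,s)=C(L,1-s)$.

For uniqueness we only need the following property, which they all imply.

**(A)** The function $C(0,\cdot)$ extends to a real-analytic function from $\mathbb R$ to $[0,1]$.

### 2.3 The system seen from the outlet

We count time upstream from the probe and set

$$t=\frac{k_r}{Q_0}\int_x^Lh,\qquad H(t)=\varepsilon h(x),\qquad D(t,\zeta)=1-C(x,-\zeta).\tag{3}$$

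The inlet corresponds to a time $t=T$, and the position is recovered from $L-x=\frac{Q_0\varepsilon}{k_r}\int_0^t dr/H(r)$. With $\kappa=k_d/(\tau k_r)$ and $\iota=\tau\sigma I_s$, equation (2) becomes

$$\partial_tD=a(\zeta H(t))D-1,\qquad a(w)=1+\kappa\frac{\iota^2e^{2w}}{1+\iota e^{w}}.\tag{4}$$

The physical layers are $\zeta\in[-1,0]$, but we use (4) for other values of $\zeta=\xi+iy$. Let $A(t,\zeta)=\int_0^ta(\zeta H(r))\,dr$. Omitting $\zeta$, we have

$$D(t)=\int_t^{t'}e^{A(t)-A(r)}\,dr+e^{A(t)-A(t')}D(t'),\qquad 0\le t\le t'\le T.\tag{5}$$

Setting $c_0=\kappa\iota$, we also have

$$a(w)=c_0e^w+1-\kappa+\frac{\kappa}{1+\iota e^w}.\tag{6}$$

Hence $a(w)-c_0e^w$ and its first two derivatives are bounded on the half-plane $\iota e^{\operatorname{Re}w}\ge2$.

**Lemma 2.1.** *Let $h$ be admissible. Each of (a), (b), (c) defines a unique solution, which satisfies (A). Under (A), every $D(t,\cdot)$ is real-analytic on $\mathbb R$ with values in $[0,1]$. Under (a), $D(0,\cdot)$ is holomorphic and bounded by $1$ in the strip $|y|<\pi/(4\sup H)$.*

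*Proof.* If $|\operatorname{Im}w|\le\pi/4$, the argument of $a(w)-1$ lies between $\operatorname{Im}w$ and $2\operatorname{Im}w$, so that $\operatorname{Re}a(w)\ge1$. In the strip, the holomorphic functions $\Phi=\int_0^Te^{-A}dt$ and $\Psi=e^{-A(T)}$ therefore satisfy $|\Phi|\le1-e^{-T}$ and $|\Psi|\le e^{-T}$. They are positive on $\mathbb R$. By (5), conditions (a) and (c) give respectively

$$D(0,\zeta)=\frac{\Phi(\zeta)}{1-\Psi(\zeta)},\qquad D(0,\zeta)=\frac{\Phi(\zeta)+\Psi(\zeta)\Phi(-1-\zeta)}{1-\Psi(\zeta)\Psi(-1-\zeta)}.$$

Both are bounded by $1$ and positive on $\mathbb R$. Case (b) is immediate. The statement under (A) follows from (5) with $t'=T$, since $a\ge1$ on $\mathbb R$. ∎

We write $f\lesssim g$ when $f\le Kg$ for a constant $K$ that depends only on the fixed parameters.

**Lemma 2.2.** *Let $H:[0,T]\to[H_-,H_+]$ be $B$-Lipschitz, with $H_->0$, and let $T'<T$. If $D$ solves (4) and $D(T,\xi)\in[0,1]$ for $\xi\ge0$, then*

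$$\big|c_0e^{\xi H(t)}D(t,\xi)-1\big|\lesssim e^{-\xi H_-/3},\qquad 0\le t\le T',\quad \xi\ge0.\tag{7}$$

*The constant depends only on $\kappa,\iota,B,H_\pm$ and $T-T'$.*

*Proof.* Since $0\le D\le1$, we may assume that $\xi$ is large. Take $t'=t+e^{-\xi H_-/2}$ in (5). For $r\in[t,t']$, (6) gives

$$a(\xi H(r))=c_0e^{\xi H(t)}\big(1+O(\xi e^{-\xi H_-/2})\big).$$

In particular $e^{A(t)-A(t')}\le\exp(-\tfrac{c_0}2e^{\xi H_-/2})$. Inserting both estimates in (5) gives (7). ∎

## 3 Inverse problem

### 3.1 Comparison of two ponds

In this subsection we fix $B>0$, $0<T'<T$ and $0<H_-\le H_+<3H_-$. Constants depend only on these numbers and on $\kappa,\iota$.

Let $H_1,H_2:[0,T]\to[H_-,H_+]$ be $B$-Lipschitz. Let $D_1,D_2$ be corresponding solutions of (4), with $D_j(T,\xi)\in[0,1]$ for $\xi\ge0$. We assume that, for some $X\ge0$,

$$|D_1(0,\xi)-D_2(0,\xi)|\le\exp\big(-e^{2H_+\xi}\big),\qquad 0\le\xi\le X.\tag{8}$$

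Our aim is to show that $H_1-H_2$ is exponentially small in $X$.

#### 3.1.1 An auxiliary function

Set $\Delta=A_1-A_2$, $E(t,r)=e^{A_1(t)-A_1(r)}$ and

$$W(t,\zeta)=\int_0^tE(t,r)\big(e^{\Delta(r)}-1\big)\,dr.\tag{9}$$

For real $\zeta$, formula (5) gives

$$W(t)=D_1(t)-e^{\Delta(t)}D_2(t)-e^{A_1(t)}\big(D_1(0)-D_2(0)\big).$$

Since $A_1(t,\xi)\lesssim e^{H_+\xi}$, it follows from (7) and (8) that

$$|W(t,\xi)|\lesssim e^{-\xi\min(H_1(t),H_2(t))}\,e^{|\Delta(t,\xi)|},\qquad t\le T',\quad 0\le\xi\le X.\tag{10}$$

This is how the measurement controls $W$ on the real axis. Far enough from that axis, $W$ will be controlled by (9).

As $H_+<3H_-$, we can fix $\omega$ with $\pi/2<\omega H_-\le\omega H_+<3\pi/2$. For a large constant $\xi_0\ge1$, let

$$\Sigma=\{\xi\ge\xi_0,\ |y|\le\omega\}.$$

Its boundary $\Gamma$ is oriented from $+\infty-i\omega$ to $+\infty+i\omega$. The functions $W(t,\cdot)$ and $\Delta(t,\cdot)$ are holomorphic near $\Sigma$ and commute with complex conjugation.

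Fix $\delta=1/100$. Consider a window $[t_0,t_1]\subset[0,T']$ of length at most $1$, put $H_0=H_1(t_0)$, and suppose that

$$|H_j(t)-H_0|\le\delta H_0\qquad\text{on }[t_0,t_1],\quad j=1,2.\tag{11}$$

On this window we use the notation

$$\Lambda=e^{H_0\xi},\qquad M(t)=\int_{t_0}^t(H_1-H_2),\qquad a_1(t)=a(\zeta H_1(t)),$$

$$k(t)=\zeta\int_0^1a'\big(\zeta(vH_1(t)+(1-v)H_2(t))\big)\,dv,$$

so that $\partial_t\Delta=kM'$. If $\xi_0$ is large enough, then on $\Sigma$

$$|a_1|+|\partial_ta_1|+|k|+|\partial_tk|\lesssim\Lambda^{1+2\delta},\qquad |k|\gtrsim\Lambda^{1-\delta}.\tag{12}$$

The upper bounds follow from (6), (11) and $|\zeta|^2\lesssim\Lambda^\delta$. For the lower bound, note that $\operatorname{Re}(e^{-iyH_0}e^{\zeta H})\ge\frac12\Lambda^{1-\delta}$ whenever $|H-H_0|\le\delta H_0$.

Let $\omega'=\min(\omega,3\pi/(4H_0))$. For $\omega'\le|y|\le\omega$, the angle $|y|H_1(t)$ stays in a fixed compact subset of $(\pi/2,3\pi/2)$. Increasing $\xi_0$ if necessary, we find a constant $\nu>0$ such that both $a_1(t)$ and $c_0e^{\zeta H_1(t)}$ have real part at most $-\nu\Lambda^{1-\delta}$ there. Let $\Sigma_-\subset\Sigma$ be the union of these two bands and the segment $\xi=\xi_0$. It contains $\Gamma$, and

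$$|E(t,r)|\lesssim\phi(t-r)\quad\text{on }\Sigma_-,\qquad \phi(\theta):=\exp(-\nu\theta\Lambda^{1-\delta}),\tag{13}$$

for $t_0\le r\le t\le t_1$. We will often use $\int_0^\infty\phi\lesssim\Lambda^{-1+\delta}$.

An integration by parts gives

$$\Delta(t)-\Delta(t_0)=k(t)M(t)-\int_{t_0}^t\partial_rk(r)\,M(r)\,dr.\tag{14}$$

We now define a linearized version of $W$ and its contour integral:

$$U(t)=\int_{t_0}^tE(t,r)\big(\Delta(r)-\Delta(t_0)\big)dr,\qquad \chi(t)=\frac{H_1(t)}{k(t)},\qquad J(t)=\frac1{2\pi i}\int_\Gamma U(t)\chi(t)\,d\zeta.\tag{15}$$

The next lemma says that $J$ is almost a primitive of $M$. It is proved in the Appendix.

**Lemma 3.1.** *Under (11), $J(t)=\int_{t_0}^t\mathcal K(t,r)M(r)\,dr$. For almost every $r$, the kernel is locally absolutely continuous in $t>r$, and*

$$|\mathcal K(t,r)-1|\le K_0(t-r)^{1/2},\qquad|\partial_t\mathcal K(t,r)|\le K_0(t-r)^{-1/2}.\tag{16}$$

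*The constant $K_0$ does not depend on the window.*

#### 3.1.2 Propagation upstream

For $0<m<1$, let $Y(m)=100H_-^{-1}\ln(1/m)$. We say that $\mathcal S(t,m)$ holds if

$$|H_1(t)-H_2(t)|\le m^{100}\qquad\text{and}\qquad|W(t)|+|\Delta(t)|\le m^{100}\ \text{ on }\Sigma\cap\{\xi\le Y(m)\}.$$

**Lemma 3.2.** *There are constants $\ell,m_0>0$ with the following property. If $t_0\in[0,T')$, $m\le m_0$, $Y(m)\le X$ and $\mathcal S(t_0,m)$ holds, then $\mathcal S(t,m^{1/1000})$ holds for $t_0\le t\le t_1:=\min(t_0+\ell,T')$.*

*Proof.* Choose $\ell\le1$ with $B\ell\le\delta H_-/2$ and $3K_0\sqrt\ell\le1/4$. Then (11) holds when $m_0$ is small.

Let $t_*$ be the largest time in $[t_0,t_1]$ such that $|M|\le m$ on $[t_0,t_*]$. In Steps 1 and 2 we take $t\in[t_0,t_*]$. The rectangle $\mathcal R=\Sigma\cap\{\Lambda\le m^{-100}\}$ lies in $\{\xi\le Y(m)\}$. By (12) and (14),

$$|\Delta(t)-\Delta(t_0)|\lesssim m\Lambda^{1+2\delta}\ \text{ on }\Sigma,\qquad|\Delta(t)|\lesssim m\Lambda^{1+2\delta}\ \text{ on }\mathcal R.$$

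Moreover, (9) gives

$$W(t)=E(t,t_0)W(t_0)+\int_{t_0}^tE(t,r)\big(e^{\Delta(r)}-1\big)dr.\tag{17}$$

*Step 1: a bound on $W$.* Put $\rho=1+3\delta$. For some constant $K$, the inequality

$$|W(t)|\le K\Lambda^{-1+\delta}\exp(Km\Lambda^\rho)\tag{18}$$

holds on three parts of $\mathcal R$.

- On the real axis, it follows from (10).
- On $\Sigma_-\cap\mathcal R$, it follows from (13), (17) and $|W(t_0)|\le m^{100}\le\Lambda^{-1}$.
- On the right side of $\mathcal R$, we have $m\Lambda^\rho=\Lambda^{1+2\delta}$. There (18) follows from the crude bound $|W(t)|\lesssim\exp(K'\Lambda^{1+2\delta})$ given by (12) and (17).

These parts cover the boundary of $\mathcal R\cap\{0\le y\le\omega'\}$. On this smaller rectangle,

$$\operatorname{Re}e^{\rho H_0(\zeta-i\omega'/2)}\ge\Lambda^\rho\cos(3\pi\rho/8)\ge\Lambda^\rho/3.$$

Hence the holomorphic function

$$W(t,\zeta)\exp\Big((1-\delta)H_0\zeta-3Km\,e^{\rho H_0(\zeta-i\omega'/2)}\Big)$$

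is bounded by $K$ on the boundary, and therefore inside. By conjugation, $|W(t)|\le K\Lambda^{-1+\delta}\exp(3Km\Lambda^\rho)$ on all of $\mathcal R$. With $\Lambda_*=m^{-1/\rho}$, we obtain

$$|W(t)|\lesssim\Lambda^{-1+\delta}\qquad\text{on }\mathcal R_*:=\Sigma\cap\{\Lambda\le\Lambda_*\}.\tag{19}$$

*Step 2: $J$ is small.* Let $\Gamma_*=\Gamma\cap\mathcal R_*$, and recall that $|\chi|\lesssim\Lambda^{-1+\delta}$. By Cauchy's theorem, we may replace $\Gamma_*$ by the right side of $\mathcal R_*$ when integrating $W\chi$. Then (19) gives

$$\Big|\int_{\Gamma_*}W\chi\,d\zeta\Big|\lesssim\Lambda_*^{-2+2\delta}.$$

On $\Gamma_*$ we have $|\Delta|\lesssim1$, so that $|e^\Delta-1-\Delta|\lesssim m^2\Lambda^{2+4\delta}$. Comparing (15) with (17) and using (13), we get $|W-U|\lesssim m^2\Lambda^{1+5\delta}$. Thus

$$\int_{\Gamma_*}|W-U|\,|\chi|\,|d\zeta|\lesssim m^2\Lambda_*^{6\delta}.$$

On $\Gamma$ we have $|U|\lesssim m\Lambda^{3\delta}$, so that

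$$\int_{\Gamma\setminus\Gamma_*}|U\chi|\,|d\zeta|\lesssim m\Lambda_*^{-1+4\delta}.$$

Each of these three bounds is a power of $m$ with exponent larger than $1.9$. In particular,

$$|J(t)|\lesssim m^{7/4}.\tag{20}$$

*Step 3: $t_*=t_1$.* The function $M'$ is $2B$-Lipschitz and $|M'(t_0)|\le m^{100}$. We claim that

$$|M'|\le B_1\sqrt m\quad\text{on }[t_0,t_*],\qquad B_1=2+2B.$$

For $t\le t_0+\sqrt m$, this follows from the Lipschitz bound. For larger $t$, it follows from Taylor's formula between $t-\sqrt m$ and $t$.

Suppose that $t_*<t_1$, so that $|M(t_*)|=m$. Let $d=\sqrt m/(2B_1)$. Since $M(t_0)=0$, we have $t_*-d>t_0$. On $[t_*-d,t_*]$, the function $M$ has constant sign and $|M|\ge m/2$. By Lemma 3.1,

$$\begin{aligned}J(t_*)-J(t_*-d)-\int_{t_*-d}^{t_*}M={}&\int_{t_*-d}^{t_*}\big(\mathcal K(t_*,r)-1\big)M(r)\,dr\\&+\int_{t_*-d}^{t_*}\int_{t_0}^{t_*-d}\partial_t\mathcal K(t,r)M(r)\,dr\,dt.\end{aligned}$$

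By (16), the right-hand side has modulus at most $3K_0\sqrt\ell\,md\le md/4$. Therefore

$$|J(t_*)-J(t_*-d)|\ge\frac{md}4=\frac{m^{3/2}}{8B_1}.$$

This contradicts (20) when $m_0$ is small.

*Step 4: conclusion.* We now have $|H_1-H_2|\le B_1m^{1/2}$ on $[t_0,t_1]$. On $\Gamma_*$, (13) and (17) give $|W(t)|\lesssim m\Lambda^{3\delta}\le m^{1/2}$. On the right side of $\mathcal R_*$, (19) gives $|W(t)|\lesssim m^{1/2}$. By the maximum principle, $|W(t)|\lesssim m^{1/2}$ on $\mathcal R_*$.

If $\xi\le Y(m^{1/1000})$, then $\Lambda\le m^{-3/10}\le\Lambda_*$, and so $|\Delta(t)|\lesssim m^{1/2}$ as well. For small $m_0$, these bounds imply $\mathcal S(t,m^{1/1000})$, which only requires the bound $m^{1/10}$. ∎

**Proposition 3.1.** *There are constants $K,p>0$ such that (8) implies*

$$\sup_{[0,T']}|H_1-H_2|\le Ke^{-pX}.$$

*Proof.* We may assume that $X$ is large. By (7) and (8) at $\xi=X$, we have $D_1(0,X)/D_2(0,X)=1+O(e^{-H_-X/3})$. Taking logarithms and using (7) again gives

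$$X|H_1(0)-H_2(0)|\lesssim e^{-H_-X/3}.$$

Since $W(0)=\Delta(0)=0$, the property $\mathcal S(0,m)$ holds with $m=e^{-H_-X/400}$, and $Y(m)=X/4$. For large $X$, we can apply Lemma 3.2 successively $n=\lceil T'/\ell\rceil$ times. This gives $|H_1-H_2|\le m^{100/1000^n}$ on $[0,T']$. ∎

### 3.2 Uniqueness

For exact data the comparison can be restarted at any point, which removes the restriction $H_+<3H_-$.

**Theorem 3.1.** *Consider two ponds of length $L$ with the same parameters $Q_0,I_s,\varepsilon,k_r,k_d,\tau,\sigma$ and with admissible depths $h_1,h_2$. Suppose that both inlet states satisfy (A); they need not be equal or of the same type. If $\mathcal P_1(s)=\mathcal P_2(s)$ for infinitely many $s\in[0,1]$, then $h_1=h_2$ almost everywhere. Consequently, the topographies agree up to a vertical shift, and the inlet states coincide.*

*Proof.* By Lemma 2.1, $D_1(0,\cdot)=D_2(0,\cdot)$ on $\mathbb R$. Take $H_1,H_2$ right-continuous. Let $t_0$ be the largest time in $[0,\min(T_1,T_2)]$ such that $H_1=H_2$ almost everywhere on $[0,t_0]$. By (4), $D_1(t_0,\cdot)=D_2(t_0,\cdot)$ on $\mathbb R$.

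Suppose that $t_0<\min(T_1,T_2)$. Both $H_j$ are Lipschitz on some interval $[t_0,t_0+2b]$ with $b>0$. Letting $\xi\to\infty$ in (7) gives $H_1(t_0)=H_2(t_0)$. After decreasing $b$, both functions take their values on this interval in a common range with $H_+<3H_-$.

Translate $t_0$ to $0$. Then (8) holds for every $X$, and Proposition 3.1 gives $H_1=H_2$ on $[t_0,t_0+b]$. This contradicts the definition of $t_0$.

Hence $H_1=H_2$ up to time $\min(T_1,T_2)$. By (3), the two ponds have the same position $x(t)$ up to that time. Since their lengths are equal, $T_1=T_2$ and $h_1=h_2$. The last claims follow from (1) and (2). ∎

In the periodic regime, the parameters need not be known.

**Corollary 3.1.** *Consider two ponds in regime (a), with admissible depths, whose lengths and parameters may all differ. If their profiles agree at infinitely many points, then they have the same $\kappa$ and $\iota$, and the periodic extensions of $H_1$ and $H_2$ agree almost everywhere. The profile alone thus determines the depth, as a periodic function, up to a horizontal and a vertical dilation.*

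*Proof.* By (7), the behavior of $D(0,\xi)$ as $\xi\to\infty$ determines $H(0^+)$ and $c_0$. At the surface the light is constant, so periodicity gives

$$\frac1{D(0,0)}=a(0)=1+c_0\frac{\iota}{1+\iota}.$$

This determines $\iota$, hence $\kappa$. The two ponds therefore satisfy the same equation (4). The argument of Theorem 3.1, applied to arbitrarily many laps, gives $H_1=H_2$. The dilations come from (3). ∎

**Remark 3.1.** The equilibrium profile $\beta/\alpha$ of a flat pond satisfies (A). By Theorem 3.1, a culture that starts from this profile and crosses a bump never returns to it exactly, whatever admissible topography follows.

**Remark 3.2.** Some assumption on the inlet is needed. Suppose that $0<C(0,\cdot)<1$ on $[0,1]$, perturb $h$ slightly, and solve (2) backward from the same profile $\mathcal P$. This produces another inlet state with values in $(0,1)$ and the same measurement.

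### 3.3 Stability

Fix $B_0>0$ and $0<h_-<h_+<3h_-$. Let $\mathcal H$ be the set of $L$-periodic, $B_0$-Lipschitz functions with values in $[h_-,h_+]$.

**Theorem 3.2.** *Fix the parameters of the model and an interval $S\subset[0,1]$ of positive length. There exist $K,p>0$ such that, in regime (a), all $h_1,h_2\in\mathcal H$ satisfy*

$$\|h_1-h_2\|_\infty\le K\Big(\ln\frac e{\mathcal E}\Big)^{-p},\qquad \mathcal E:=\sup_S|\mathcal P_1-\mathcal P_2|.\tag{21}$$

*For a common value of $M_0$, the same estimate holds for the topographies.*

*Proof.* By Theorem 3.1, we may assume that $\mathcal E>0$, and it suffices to treat small $\mathcal E$. Shrinking $S$, we may also assume that it is closed and does not contain $0$. Put $H_\pm=\varepsilon h_\pm$.

By Lemma 2.1, $f=D_1(0,\cdot)-D_2(0,\cdot)$ is holomorphic and bounded by $2$ in the strip $|y|<\pi/(4H_+)$. Moreover $|f|\le\mathcal E$ on $-S$. The two-constants theorem gives $|f|\le2\mathcal E^{\gamma}$, where $\gamma$ is the harmonic measure of $-S$ in the strip slit along $-S$.

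Harnack's inequality, applied along a chain of discs of fixed radius, gives a constant $K_1$ such that $\gamma(\xi)\ge\gamma_0e^{-K_1\xi}$ for $\xi\ge0$, with $\gamma_0>0$. Hence (8) holds with

$$X=\frac1{K_1+2H_+}\ln\Big(\frac{\gamma_0}2\ln\frac1{\mathcal E}\Big).$$

Extend $H_j$ and $D_j$ periodically to $t\ge0$. The functions $H_j$ are Lipschitz, uniformly over $\mathcal H$. We apply Proposition 3.1 with $T'=k_rh_+L/Q_0$ and $T=T'+1$, and obtain

$$\sup_{[0,T']}|H_1-H_2|\lesssim\Theta:=\big(\ln(1/\mathcal E)\big)^{-p}$$

for some $p>0$. The positions $x_j(t)=L-\frac{Q_0\varepsilon}{k_r}\int_0^tdr/H_j$ then differ by $O(\Theta)$. Therefore

$$|h_1(x_1(t))-h_2(x_1(t))|\le\varepsilon^{-1}|H_1(t)-H_2(t)|+B_0|x_1(t)-x_2(t)|\lesssim\Theta.$$

As $t$ ranges over $[0,T']$, the point $x_1(t)$ covers a whole period. This proves (21). The last claim follows from (1). ∎

## 4 Truncated Fourier topographies

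We now work in regime (a) with the parameterization of [2],

$$h(x;\boldsymbol a)=h_0+\sum_{n=1}^Na_n\sin\frac{2n\pi x}L,\qquad \boldsymbol a\in\mathbb R^N,$$

and denote the profile by $\mathcal P_{\boldsymbol a}$. The depth $h(\cdot;-\boldsymbol a)$ is the mirror image of $h(\cdot;\boldsymbol a)$.

### 4.1 Optimality of the logarithmic rate

**Theorem 4.1.** *Let $h_-<h_0<h_+$. There are constants $c,K>0$ such that, for every $N\ge2$, some $\boldsymbol a\in\mathbb R^N$ satisfies $h(\cdot;\pm\boldsymbol a)\in\mathcal H$ and*

$$\|h(\cdot;\boldsymbol a)-h(\cdot;-\boldsymbol a)\|_\infty\ge\frac cN,\qquad\sup_{[0,1]}|\mathcal P_{\boldsymbol a}-\mathcal P_{-\boldsymbol a}|\le Ke^{-cN}.$$

*In particular, (21) is false for every $p>1$, and no Hölder estimate holds on $\mathcal H$.*

*Proof.* Let $b=\min\big(B_0,(h_+-h_0)/L,(h_0-h_-)/L\big)$. The set

$$\mathbb S=\{\boldsymbol a:\|\partial_xh(\cdot;\boldsymbol a)\|_\infty=b\}$$

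is the sphere of a norm on $\mathbb R^N$, and the corresponding depths belong to $\mathcal H$. Map $\boldsymbol a\in\mathbb S$ to the first $N-1$ Chebyshev coefficients of $\mathcal P_{\boldsymbol a}$ on $[0,1]$. This map is continuous. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\boldsymbol a$.

By Lemma 2.1, $\mathcal P_{\boldsymbol a}-\mathcal P_{-\boldsymbol a}$ is holomorphic and bounded by $2$ in a fixed ellipse with foci $0$ and $1$. Its $n$th Chebyshev coefficient is thus at most $4R^{-n}$ in modulus, for a fixed $R>1$. The first $N-1$ coefficients vanish, which gives the second inequality.

Bernstein's inequality for trigonometric polynomials gives $\|h(\cdot;\boldsymbol a)-h_0\|_\infty\ge bL/(2\pi N)$, which implies the first. ∎

### 4.2 Number of sensors

We use the following result of Sontag [16, Theorem 2 of the arXiv version]. Let $F:\mathbb X\times\mathbb U\to\mathbb R$ be real-analytic, where $\mathbb X$ and $\mathbb U$ are connected analytic manifolds and $\dim\mathbb X=N$. For almost every $(u_1,\dots,u_{2N+1})$, any two points of $\mathbb X$ that are separated by some $F(\cdot,u)$ are separated by one of the $F(\cdot,u_i)$.

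**Theorem 4.2.** *Fix $h_0>0$ and $N\ge2$, and let $\mathbb X=\{\boldsymbol a\in\mathbb R^N:\min h(\cdot;\boldsymbol a)>0\}$. For almost every $(s_1,\dots,s_{2N+1})\in(0,1)^{2N+1}$, the map $\boldsymbol a\mapsto(\mathcal P_{\boldsymbol a}(s_i))_i$ is injective on $\mathbb X$. With $N-1$ sensors, wherever they are placed, this map is not injective on any neighborhood of $0$.*

*Proof.* The set $\mathbb X$ is open and convex. Duhamel's formula for (2) shows that $(\boldsymbol a,s)\mapsto\mathcal P_{\boldsymbol a}(s)$ is real-analytic on $\mathbb X\times(0,1)$. By Theorem 3.1, any two distinct parameters are separated by some $s$, so Sontag's theorem gives the first claim. The second follows from the Borsuk–Ulam theorem on small spheres centered at $0$. ∎

## 5 Conclusions and future works

In the laminar model, with the inlet conditions considered here, one vertical profile of photoinhibition determines every admissible depth. In the periodic regime, this information is fragile: on the class $\mathcal H$, the stability is logarithmic and cannot be of Hölder type.

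Several questions remain open. We have not treated depths that are merely bounded and measurable, which form the control class of [2]. We do not know whether the factor three in Theorem 3.2 is necessary, nor the best exponent $p$. Vertical diffusion would couple the layers, and our continuation argument does not cover it. Finally, we have not studied numerical reconstruction.

## Appendix: Proof of Lemma 3.1

All pointwise estimates below are on $\Gamma$, with $\theta=t-r\in(0,1]$. By (12),

$$|\chi|\lesssim\Lambda^{-1+\delta},\qquad|\partial_t\chi|\lesssim\Lambda^{-1+4\delta}.$$

Since $\phi(\theta/4)\lesssim(\theta\Lambda^{1-\delta})^{-1/2}$ and $6\delta<(1-\delta)/2$, we have

$$\int_\Gamma\Lambda^{6\delta}\phi(\theta/4)\,|d\zeta|\lesssim\theta^{-1/2}.\tag{22}$$

Let $G(t,r)=\int_r^tE(t,r')\,dr'$. Inserting (14) in (15) and exchanging the integrals gives the stated representation, with $\mathcal K=\mathcal K_1-\mathcal K_2$ and

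$$\mathcal K_1=\frac1{2\pi i}\int_\Gamma k(r)\chi(t)E(t,r)\,d\zeta,\qquad\mathcal K_2=\frac1{2\pi i}\int_\Gamma\partial_rk(r)\,\chi(t)G(t,r)\,d\zeta.$$

The bounds below justify this exchange. They also justify differentiation under the integral sign, as the integrands are Lipschitz in $t$.

**The kernel $\mathcal K_1$.** Put $\lambda=c_0e^{\zeta H_1(t)}$. We first establish two identities of Hankel type (compare [9]):

$$\frac{H_1(t)}{2\pi i}\int_\Gamma e^{\theta\lambda}\,d\zeta=1,\qquad\int_\Gamma\lambda e^{\theta\lambda}\,d\zeta=0.\tag{23}$$

Both integrands are entire in $\zeta$. They decay rapidly as $\xi\to\infty$ when $|y|H_1(t)$ stays in a compact subset of $(\pi/2,3\pi/2)$. We can therefore move the two half-lines of $\Gamma$ to $y=\pm\pi/H_1(t)$, where their contributions cancel by periodicity. The remaining segment is mapped by $\lambda$ to a positively oriented circle, and $H_1(t)\,d\zeta=d\lambda/\lambda$. The residue theorem [4] gives (23).

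By (6) and (12), for $r\le r'\le t$,

$$|k(r)\chi(t)-H_1(t)|\lesssim\theta\Lambda^{3\delta},\qquad|a_1(r')-\lambda|\lesssim1+\theta\Lambda^{1+2\delta}.$$

Both $|E(t,r)|$ and $|e^{\theta\lambda}|$ are $O(\phi(\theta))$. The inequality $|e^v-e^w|\le|v-w|\max(|e^v|,|e^w|)$ then gives

$$|E(t,r)-e^{\theta\lambda}|\lesssim(\theta+\theta^2\Lambda^{1+2\delta})\phi(\theta).$$

Since $\theta\Lambda^{1-\delta}\phi(\theta/2)\lesssim1$, the remainder $Z:=k(r)\chi(t)E(t,r)-H_1(t)e^{\theta\lambda}$ satisfies

$$|Z|\lesssim\theta\Lambda^{3\delta}\phi(\theta/2).$$

By (22) and (23), $|\mathcal K_1-1|\lesssim\theta^{1/2}$.

Next, we have

$$\partial_t\big(k(r)\chi E\big)-H_1(t)\lambda e^{\theta\lambda}=k(r)(\partial_t\chi)E+(a_1(t)-\lambda)k(r)\chi E+\lambda Z.$$

As $|a_1(t)-\lambda|\lesssim1$, the three terms on the right are respectively $O(\Lambda^{6\delta}\phi(\theta))$, $O(\Lambda^{3\delta}\phi(\theta))$ and $O(\Lambda^{5\delta}\phi(\theta/4))$. Using (22) and (23) again, we get $|\partial_t\mathcal K_1|\lesssim\theta^{-1/2}$.

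**The kernel $\mathcal K_2$.** By (13),

$$|G|\lesssim\min(\theta,\Lambda^{-1+\delta})\le\theta^{1/2}\Lambda^{-(1-\delta)/2}.$$

Since $|\partial_rk(r)\chi(t)|\lesssim\Lambda^{3\delta}$, this gives $|\mathcal K_2|\lesssim\theta^{1/2}$.

From $\int_r^ta_1(r')E(t,r')\,dr'=E(t,r)-1$, we obtain

$$\partial_tG=1+a_1(t)G=E(t,r)+\int_r^t\big(a_1(t)-a_1(r')\big)E(t,r')\,dr'.$$

By (12) and (13), $|\partial_tG|\lesssim\phi(\theta)+\Lambda^{-1+4\delta}$. Therefore

$$\big|\partial_t\big(\partial_rk(r)\,\chi G\big)\big|\lesssim\Lambda^{3\delta}\phi(\theta)+\Lambda^{-1+7\delta}.$$

By (22), $|\partial_t\mathcal K_2|\lesssim\theta^{-1/2}$. This proves (16). ∎
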